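# A short proof of the synchronized behavior of a CODA model strongly coupled with an external dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model of Couthures, Mongaillard, Varma, Lasaulce and Morărescu, in which a continuous opinion and discrete action (CODA) dynamics is coupled, with weight $\beta$, to a thresholded pollution signal. Their main result concerns synchronized opinions and $\beta>1/2$. It identifies the action–signal pairs that persist, and concludes that the system oscillates forever when the threshold lies strictly between the two extreme steady pollution levels. We derive it from one short lemma on averages, applied to both the opinions and the pollution. Two boundary cases need a proviso, and counterexamples show that both provisos are necessary. For $\beta=1$, oscillation requires that the opinion never vanish. When the threshold equals an extreme level, stability is relative to the region where the actions and the signal agree.

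## I. Introduction

Models of opinion dynamics traditionally use either discrete opinions [1] or continuous ones [2], [3]. The CODA framework [4] combines the two: an opinion is a real number, but neighbors see only a binary action. A consensus-type version was analyzed in [5]. Couthures et al. [6] coupled it with a pollution level that the agents produce and observe through a threshold. Related later work includes a journal article [7], a smooth continuous-time model [8], and an uncoupled model with heterogeneous action thresholds [9].

In this paper we reprove the main result of [6], namely Propositions 5 and 6 and the oscillation statement that closes Section IV there. That proof uses an iterated drift estimate for two of the four action–signal pairs, and separate necessity, sufficiency and stability computations for the other two. The drift estimate fails near extreme opinions, and convergence to a point on a switching boundary is not ruled out. Our comparison is with the arXiv text of [6], since the full text of [7] was not available to us.

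We replace these computations by one observation. Each variable moves toward a target without passing it. In the oscillatory regime, if the action and the signal are $(a,b)$, then their targets have signs $(b,-a)$, so the system advances by quarter turns.

The ingredients have precedents. Reading transitions from the position of a target is the focal-point method for switching networks [10]; see [11] for discrete-time affine networks. The opinion half of our lemma corresponds to [5, Prop. 4 and Lemma 5] and [6, Prop. 1 and Lemma 3], and convex combinations are used in the same way in [9]. We prove everything that we use.

The contributions are: i) a single argument that covers both variables and all four pairs, with no drift estimate; ii) the two provisos that the statement needs; iii) an extension of the nonconvergence result to unsynchronized opinions that never reach $\pm1$. The chaos and limit cycles reported under strong coupling in [6] are numerical observations, and we make no claim about them.

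Section II recalls the model and Section III proves the lemma. Section IV contains the main theorem and its extension. Section V gives the counterexamples, and Section VI concludes.

## II. Problem formulation and preliminaries

### Model description

The agents $\mathcal V=\{1,\dots,N\}$ interact over a fixed, possibly directed, graph. Agent $i$ observes a set $\mathcal N_i$ of $n_i\ge1$ neighbors and holds an opinion $\theta_i(k)\in[-1,1]$. The pollution is $p(k)\in\mathbb R$, the threshold is $\bar p$, and we call $z(k)=\bar p-p(k)$ the *margin*.

The action $q_i(k)\in\{-1,1\}$ is the sign of $\theta_i(k)$, and the signal $q_p(k)\in\{-1,1\}$ is the sign of $z(k)$. Both follow the same *tie rule*: a variable equal to zero keeps its previous sign.

The emission $e_i(k)$ is $e_{\max}$ if $q_i(k)=1$ and $e_{\min}$ otherwise, with $e_{\min}\le e_{\max}$. For $\gamma\in(0,1)$ and $\beta\in[0,1]$, the dynamics is

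$$p(k+1)=\gamma p(k)+\sum_{i\in\mathcal V}e_i(k),\tag{1}$$

$$\theta_i(k+1)=\theta_i(k)+\big(1-\theta_i(k)^2\big)\big(f_i(k)-\theta_i(k)\big),\tag{2}$$

where

$$f_i(k)=\beta q_p(k)+\frac{1-\beta}{n_i}\sum_{j\in\mathcal N_i}q_j(k)\in[-1,1].\tag{3}$$

We denote the two extreme steady pollution levels by

$$p_{1}=p_{\max}=\frac{Ne_{\max}}{1-\gamma},\qquad p_{-1}=p_{\min}=\frac{Ne_{\min}}{1-\gamma}.$$

An opinion equal to $\pm1$ is called *extreme*, and by (2) it never moves again. We keep the assumption made in [6].

**Standing Assumption 1.** One has $0<|\theta_i(0)|<1$ for every $i$, and $p(0)\ne\bar p$.

## III. Analysis of the model

### A. A common form for opinions and pollution

Set $g(k)=\bar p-\frac1{1-\gamma}\sum_i e_i(k)$. Then (1) and (2) both read

$$x(k+1)=\lambda(k)\,x(k)+\big(1-\lambda(k)\big)\,u(k),\qquad \lambda(k)\in[0,1],\tag{4}$$

with the following entries.

| variable $x$ | sign $\sigma$ | target $u$ | weight $\lambda$ |
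|---|---|---|---|
| opinion $\theta_i$ | $q_i$ | $f_i$ | $\theta_i^2$ |
| margin $z$ | $q_p$ | $g$ | $\gamma$ |

**Lemma 1.** *Let $x$ be an opinion or the margin.*

*(a) If $\sigma(k)u(k)\ge0$, then $\sigma(k+1)=\sigma(k)$.*

*(b) If $u(k)=u^*$ for all $k\ge k_0$, and $x(k_0)$ is not an extreme opinion, then $(x(k))_{k\ge k_0}$ converges monotonically to $u^*$.*

*Proof.* By (4), $x(k+1)$ lies between $x(k)$ and $u(k)$. In case (a) this gives $\sigma(k)x(k+1)\ge0$, and the tie rule covers equality.

In case (b) it makes the sequence monotone, with a limit $\ell$ between $x(k_0)$ and $u^*$. Suppose $\ell\ne u^*$. For an opinion this implies $|\ell|<1$, because $|x(k_0)|<1$ and $|u^*|\le1$. So for either variable $\lambda(k)$ has a limit smaller than $1$. Letting $k\to\infty$ in (4) gives $\ell=u^*$, a contradiction. ∎

### B. Preservation of action

Although the main theorem does not need them, the results on strongly and weakly robust polarized clusters [6, Props. 2 and 3] follow at once.

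**Corollary 1.** *Let all agents of $A\subset\mathcal V$ start with action $a$, and put $m_i=(1-\beta)(|\mathcal N_i\cap A|-|\mathcal N_i\setminus A|)/n_i$. They keep action $a$ forever in each of the following cases:*

- *$m_i\ge\beta$ for all $i\in A$;*
- *$m_i\ge-\beta$ for all $i\in A$, and $q_p(k)=a$ for all $k$.*

*Proof.* If all agents of $A$ play $a$ at time $k$, then $af_i(k)\ge m_i+\beta aq_p(k)\ge0$ for $i\in A$. Apply Lemma 1(a) and induct. ∎

## IV. Analysis of the synchronized behavior

### A. The main theorem

**Definition 1.** The system is in the *cell* $(a,b)\in\{-1,1\}^2$ when every agent plays $a$ and the signal is $b$. A cell is an *equilibrium in the action space* if no trajectory leaves it. The opinions are *fully synchronized* (FS) when they all have the same value $\theta$.

In the cell $(a,b)$ the targets are constant and do not depend on the agent:

$$f=(1-\beta)a+\beta b,\qquad g=\bar p-p_a.\tag{5}$$

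By induction, agents that are FS at time $0$ share their opinion and their action at all times. Such a trajectory is therefore always in one of the four cells.

**Theorem 1.** *Let $1/2<\beta\le1$ and $a\in\{-1,1\}$.*

1. *The cell $(a,-a)$ is not an equilibrium in the action space. Every trajectory that is in it with a non-extreme opinion leaves it in finite time.*

2. *The cell $(a,a)$ is an equilibrium in the action space if and only if $a(\bar p-p_a)\ge0$. This means $p_{\max}\le\bar p$ for $(1,1)$, and $p_{\min}\ge\bar p$ for $(-1,-1)$. In that case every trajectory in the cell converges to the fixed point $(\boldsymbol\theta,p)=(a\mathbf 1,p_a)$. This point is asymptotically stable relative to the cell, and in the whole state space if the inequality is strict.*

3. *Let $p_{\min}<\bar p<p_{\max}$ and let the initial opinions be FS. If $\beta=1$, assume also that $\theta(k)\neq0$ for all $k$. Then the trajectory runs infinitely often through the cycle*
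$$(1,1)\to(1,-1)\to(-1,-1)\to(-1,1)\to(1,1),$$
*and $\theta(k)$ does not converge.*

*Proof.* 1) In $(a,-a)$ one has $af=1-2\beta<0$. If the trajectory stayed there, Lemma 1(b) would give $\theta_i\to f$ for a non-extreme opinion, although $a\theta_i\ge0$.

2) In $(a,a)$ one has $f=a$. If $ag<0$, no trajectory can stay, since then $z\to g$ although $az\ge0$. If $ag\ge0$, Lemma 1(a) preserves every sign, so every trajectory stays. By Lemma 1(b), $\theta_i\to a$ and $p\to p_a$ monotonically (an extreme opinion in this cell already equals $a$). Monotone convergence gives asymptotic stability relative to the cell. If $ag>0$, the cell contains a neighborhood of $(a\mathbf 1,p_a)$ in $[-1,1]^N\times\mathbb R$.

3) By (5), the targets in a cell $(a,b)$ now have signs $(b,-a)$. This pair agrees with $(a,b)$ in exactly one entry, which Lemma 1(a) preserves. Hence the only possible exit is $(a,b)\to(b,-a)$, as in the stated cycle. By 1) and 2), each exit does occur, provided $\theta$ never becomes extreme.

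By (4), a step from $|\theta|<1$ to $|\theta|=1$ requires $\theta=0$ and $|f|=1$. For $\beta=1$ this is excluded by hypothesis. For $\beta<1$, one has $|f|=1$ only in the cells $(a,a)$. The trajectory either starts in such a cell or enters it by a change of action. Thus $a\theta>0$ on arrival, after which $\theta$ moves toward $a$ and cannot vanish in that cell.

Finally, $\theta$ takes both signs infinitely often, so its only possible limit is $0$. By (2) that would force $f(k)\to0$, whereas $|f(k)|\ge2\beta-1$. ∎

**Remark 1.** For $\beta<1$ and FS initial opinions, the non-extremality condition in item 1 holds automatically, whatever $\bar p$ is. As above, $\theta$ can become extreme only after entering some $(a,a)$ from $(a,-a)$. By Lemma 1(a) this move requires $ag>0$, and then $(a,a)$ is never left.

**Remark 2.** The value $1/2$ is sharp. If $\beta\le1/2$, then $af\ge0$ in every cell $(a,b)$, so an FS trajectory never changes its action. Then $z$ converges monotonically, $q_p$ is eventually constant, and $\theta$ converges.

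### B. Removing synchronization

Expanding (2) as $\theta_i(k+1)=\theta_i(k)^3+(1-\theta_i(k)^2)f_i(k)$ gives a short extension to unequal opinions.

**Proposition 1.** *Let $\beta>1/2$ and $p_{\min}<\bar p<p_{\max}$. Along any trajectory on which no opinion is ever extreme, $q_p$ changes sign infinitely often and the vector $\boldsymbol\theta(k)$ does not converge.*

*Proof.* By (3), $q_p(k)f_i(k)\ge\delta:=2\beta-1>0$. Suppose that $q_p(k)=b$ for all $k\ge k_0$. For these $k$, the quantity $y=b\theta_i$ satisfies

$$y(k+1)\ge y(k)^3+\delta\big(1-y(k)^2\big)\ge y(k)^3 .$$

If $y$ stayed in $(-1,0]$, then $|y(k+1)|\le|y(k)|^3$ would give $y\to0$, and the first inequality would give $0\ge\delta$. So $y$ becomes positive, and it then stays positive. Thus all agents eventually play $b$, and the trajectory remains in $(b,b)$. Lemma 1(b) gives $bz\to b(\bar p-p_b)<0$, which contradicts $bz\ge0$.

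Hence $q_p$ changes sign infinitely often, and so no $f_i$ converges. Suppose that $\boldsymbol\theta(k)$ converges. Each limit must be $\pm1$, since otherwise (2) would make $f_i$ converge. The actions are then eventually constant. So $z$ is eventually monotone and $q_p$ is eventually constant, a contradiction. ∎

**Remark 3.** For a given graph and $\beta$, the hypothesis on extreme opinions holds whenever the initial opinions avoid a certain countable set. Indeed, $\theta_i(k)$ is the image of $\theta_i(0)$ under a composition of cubics from a finite family. Each such composition takes the values $\pm1$ at finitely many points.

## V. Numerical examples

The following FS examples can be checked by hand. As in [6], we take $N=20$, $e_{\min}=0$, $e_{\max}=1$ and $\gamma=1/2$, so that $p_{\min}=0$ and $p_{\max}=40$.

### A. A vanishing opinion when $\beta=1$

Let $\beta=1$, $\bar p=15$ and $p(0)=100$. Let $\theta(0)\approx0.7549$ be the root of $r^3+r^2=1$ in $(0,1)$. Then $\theta(1)=0$, $p(1)=70$ and $\theta(2)=-1$. The opinion is now frozen and $p(k)\to0$, so the trajectory converges and ends in the cell $(-1,1)$.

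The oscillation statement is therefore false without the proviso in item 3. Moreover, when $\beta=1$, any zero of $\theta$ is followed by an extreme value. The proviso thus removes exactly the trajectories for which the conclusion fails.

### B. A threshold equal to $p_{\max}$

Let $\beta>1/2$ and $\bar p=40$, and start from $\theta(0)=1-\varepsilon$ and $p(0)=40+\varepsilon$, with $0<\varepsilon<1$. The system is in the cell $(1,-1)$, where $g=0$, so Lemma 1(a) preserves the signal. By item 1 the trajectory leaves this cell, and hence $\theta$ becomes negative, however small $\varepsilon$ is. The point $(\mathbf 1,p_{\max})$ is therefore not Lyapunov stable in the whole state space.

### C. Slow departure from a nearly extreme opinion

The proof of [6, Prop. 5] uses the bound $\theta(k+1)-\theta(k)\le1-2\beta$ in the cell $(1,-1)$. For $\beta=1$, $\bar p=15$, $p(0)=100$ and $\theta(0)=0.99$, the next three opinions are approximately $0.9504$, $0.7617$ and $0.0222$. Each of these steps violates the bound, which omits the factor $1-\theta(k)^2$. Lemma 1 needs no bound on the speed.

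## VI. Conclusion

The opinions and the pollution margin obey the same averaging rule. Under strong coupling, the signs of their targets determine which cells are equilibria and in what order a synchronized trajectory visits the others. This proves the main result of [6], with the two necessary provisos. Whether a given oscillating trajectory approaches a periodic orbit is not decided by this argument.
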